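# How Much Unlabeled Data Removes an Unknown Covariate Shift? The Critical Exponent under Hölder Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

When the likelihood ratio of a covariate shift is known and bounded by $B$, rejection sampling turns $n$ labeled source observations into about $n/B$ independent labeled target observations. Every prediction method designed for unshifted data then applies. We determine the exponent of the unlabeled sample size needed to do the same, with vanishing total variation error, when the ratio is unknown.

We assume covariates on the $d$-dimensional torus, finitely many labels, and densities and label probabilities bounded above and away from zero. The likelihood ratio and the label probabilities have known Hölder exponents $a$ and $b$. With $n^\nu$ unlabeled observations from each population, $\nu\ge1$, the critical exponent is

$$
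\nu^*=\max\Big\{1,\ \min\Big(\frac d{2a},\ \nu_q(b)\Big)\Big\},\qquad
\nu_q(b)=\begin{cases}\dfrac d{2b},& b\le 2,\\[2mm] \dfrac{d\,(d+6-2b)}{4(d+b)},& b>2.\end{cases}
$$

Above $\nu^*$, one can produce $\theta n$ target observations for every $\theta<1/B$. Below $\nu^*$, the minimax error tends to one for every $\theta>0$. Samplers that only select source observations have critical exponent $\max\{1,d/(2a)\}$, which can be much larger.

## 1 Introduction

Many methods for quantifying predictive uncertainty have finite-sample guarantees when their data come from the population in which they are used. Examples include tolerance regions (Wilks, 1941) and inductive conformal prediction, which is *probably approximately correct* (PAC; Vovk, 2013). Under covariate shift, labels are available only from a different population.

If the likelihood ratio between the populations is known, one can reweight the observations (Tibshirani et al., 2019). One can also remove the shift by rejection sampling (Zadrozny, 2004; Park et al., 2022). The accepted observations form a sample from the target population, so this second approach serves all later analyses at once.

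Qiu, Dobriban and Tchetgen Tchetgen (2023) studied PAC prediction when the ratio is unknown. Their method PredSet-RS runs rejection sampling with an estimated ratio. Its accepted observations follow only an approximation to the target law, so the estimated coverage error needs a one-step correction specific to the score and threshold. Their main method, PredSet-1Step, also uses such a correction. Both require the product of two nuisance errors to be $o(n^{-1/2})$. In their Section S4.1, they note that a sufficiently large unlabeled sample would allow the shift to be treated as known.

We ask how far the sampling step can be improved. *How many unlabeled observations are needed before a fixed fraction of the labeled data can be converted into a target sample that requires no correction?* We allow arbitrary conversions, including those that alter covariates or labels.

The answer has three features.

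1. **The transition is all or nothing.** Above the critical exponent, the yield of oracle rejection sampling can be approached. Below it, no positive yield is possible.
2. **Rejection sampling can be polynomially suboptimal**, however its acceptance decisions are made. When the label probabilities are sufficiently smoother than the likelihood ratio, it is better to move labels to nearby target covariates.
3. **The exponent changes form at $b=2$.** Moving a label blurs its conditional law. For $2<b<d/2$, the blur can be partly repaired using the vanishing fraction of labeled observations that have a very close labeled neighbor. Our lower bound shows that this repair is optimal in exponent.

Existing reductions assume a known or accurately estimated ratio. Thams et al. (2023) transfer arbitrary tests using resamples of size $o(\sqrt n)$, and also consider rejection sampling. Block and Polyanskiy (2023) study approximate rejection sampling with a known ratio. With an estimated ratio, the usual total variation bound for a sample of order $n$ is $\sqrt n$ times the estimation error. At the standard nonparametric rate, this requires $\nu>1+d/(2a)$.

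Other work controls the coverage of particular prediction sets (Yang et al., 2024; Pournaderi, 2026), or generates outcomes from a doubly robust estimate of their distribution (Bozkurt et al., 2026). We control the joint law of an entire labeled sample. This criterion is the deficiency of Le Cam (1964), which also underlies sample amplification (Axelrod et al., 2024). To our knowledge, its dependence on the unlabeled sample size has not been determined before.

Section 2 gives the setting and the negative results. Section 3 develops two tools, and Section 4 constructs the sampler. Section 5 compares the exponents. All proofs are in the Supplementary Material.

## 2 Problem setup and assumptions

### 2.1 Basic setting

Let $\mathcal X=(\mathbb R/\mathbb Z)^d$, equipped with the sup-norm distance, and let $\mathcal Y$ be finite with $|\mathcal Y|\ge2$. The source law $P$ and the target law $Q$ have densities

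$$
p(x)\,q_y(x)\qquad\text{and}\qquad w(x)\,p(x)\,q_y(x).
$$

Here $q_y(x)$ is the common conditional probability of label $y$, and $w$ is the likelihood ratio. We observe $n$ labeled draws from $P$ and $N$ unlabeled draws from each of the covariate laws $P_X$ and $Q_X$. All draws are independent.

Fix known constants $a,b>0$, $B>1$ and $L>|\mathcal Y|$.

**Condition 1 (Overlap).** $1/L\le p\le L$, $\ 1/L\le w\le B$, and $q_y\ge 1/L$ for all $y$.

**Condition 2 (Smoothness).** $\|w\|_{C^a}\le L$ and $\|q_y\|_{C^b}\le L$ for all $y$.

The norm $\|\cdot\|_{C^t}$ is the maximum of the sup-norms of the derivatives of order at most $\ell=\lceil t\rceil-1$ and the $(t-\ell)$-Hölder constants of those of order $\ell$. No smoothness is required of $p$. Let $\mathcal M$ be the set of pairs $(P,Q)$ satisfying both conditions.

**Definition 1.** A *sampler* is a randomized map from the data to $(\mathcal X\times\mathcal Y)^m$. Its *error* is

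$$
\sup_{(P,Q)\in\mathcal M}\mathrm{TV}\big(\text{law of the output},\ Q^{\otimes m}\big).
$$

It is a *selection sampler* if each output covariate is the covariate of a labeled observation. Let $\delta_n$ be the infimum of the error over all samplers, and $\delta_n^{\rm sel}$ the infimum over selection samplers.

Throughout, $N=\lceil n^\nu\rceil$ and $m=\lfloor\theta n\rfloor$ for fixed $\nu\ge1$ and *yield* $\theta>0$. Positive constants $c,C$ may change from line to line and depend only on $d,|\mathcal Y|,a,b,B,L,\theta,\nu$. Inequalities are asserted for sufficiently large $n$.

### 2.2 Negative results

Put $\nu_w(a)=d/(2a)$, and define $\nu_q(b)$ and $\nu^*$ as in the abstract. The function $\nu_q$ is continuous and strictly decreasing, with $\nu_q(d/2)=1$. Hence $\nu^*>1$ exactly when $\max(a,b)<d/2$.

**Theorem 1 (Too few unlabeled observations).** Consider the model given by Conditions 1–2, and let $\theta>0$.

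1. If $1\le\nu<\nu^*$, then $\delta_n\to1$.
2. If $1\le\nu<\nu_w(a)$, then $\delta_n^{\rm sel}\to1$, for every $b$.

Both statements hold even if $p\equiv1$ is known.

In particular, unlimited source covariates cannot compensate for too few target covariates. The yield has a separate ceiling.

**Proposition 1 (Ceiling on the yield).** Suppose $L$ is sufficiently large in terms of $B,a,d$. If $\theta>1/B$, then $\liminf_n\delta_n>0$, even if $P_X$ and $Q_X$ are known.

**Remark 1.** The exponent for $2<b<d/2$ can be understood informally as follows. A label attached to an observed target covariate typically moves a distance of order at least $h=N^{-1/d}$. This damps a pattern of wavelength $r$ in $q_y$ by a fraction $(h/r)^2$. Undoing the damping requires a second label within distance $r$, which only a fraction $nr^d$ of the labels have. If left alone, the damping causes an error $r^b(h/r)^2$, which must be below $n^{-1/2}$. The two constraints meet at

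$$
h_*=n^{-\nu_q(b)/d},\qquad r_*=n^{-3/\{2(d+b)\}},
$$

which satisfy

$$
h_*^2=n\,r_*^{d+2},\qquad h_*^2\,r_*^{b-2}=n^{-1/2}. \tag{1}
$$

## 3 Overview and preliminaries of the proposed sampler

We treat labeled observations as *candidates* and process each with its own auxiliary data. The results are then independent. Moreover, only the bias of an estimated acceptance probability affects the output, since its noise is absorbed by the acceptance coin. This principle is familiar from Bernoulli factories (Keane and O'Brien, 1994). It permits strong undersmoothing, which Newey and Robins (2018) combined with sample splitting to estimate functionals.

Write $n'=n/\log n$ and $N'=N/\log n$. We use a resolution $h$, with $1/h$ an integer, such that

$$
nh^d\le n^{-c},\qquad N'h^d\ge n^{c}. \tag{2}
$$

### 3.1 From one candidate to a sample

A *local rule of range $D$* receives a candidate $(z,y)\sim P$ and a bounded number of independent Poisson processes. Each process has intensity measure $N'P_X$, $N'Q_X$ or $n'P$. The rule inspects the processes only within distance $D$ of $z$, and may randomize. Its *result* is either a rejection or a point of $\mathcal X\times\mathcal Y$.

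**Lemma 1 (Independent results).** Fix $\theta_1>\theta$, and consider a local rule with $nD^d\le n^{-c}$. Suppose its result is within $Cn^{-2}$ in total variation of an ideal result whose returned point has subprobability density $\theta_1(1+\eta)$ with respect to $Q$. Suppose also that $\sup|\eta|\le\epsilon_n\to0$.

Then the rule yields a sampler whose output is within $C(\sqrt n\,\epsilon_n+n^{-1})$ of $Q^{\otimes m}$ in total variation. This remains true if $\lceil n'\rceil$ labeled observations are set aside.

### 3.2 Coins that depend on the covariate laws

A *local mean* is a quantity $s^{-d}\int f\,d\mu$, where $\mu\in\{P_X,Q_X\}$ and $s\ge h$. The function $f$ is known, bounded by $C$, and supported on a cube of side at most $Cs$ within the range of the rule.

**Lemma 2 (Nearly exact coins).** Assume (2). Let $\vartheta$ be a vector of boundedly many local means, and let $F$ be a known function with $F(\vartheta)\in[c,1-c]$. Suppose the derivatives of $F$ of each order are uniformly bounded on a ball of fixed radius about $\vartheta$.

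Then a local rule can toss a coin with success probability $F(\vartheta)+O(n^{-2})$. The function $F$ and the integrands may depend on earlier draws, provided the bounds are uniform.

We use local means for polynomial approximation. For a center $x$, scale $s$ and degree $\ell$, define

$$
\Pi_{x,s}(u)=\Big(\big(\tfrac{u-x}{s}\big)^k\Big)_{|k|\le\ell}\mathbf 1\{\|u-x\|_\infty\le s\},\qquad
G_{x,s}=s^{-d}\int\Pi_{x,s}\Pi_{x,s}^\top\,dP_X,
$$

where $k$ ranges over multi-indices. By Condition 1, the eigenvalues of $G_{x,s}$ lie in $[c,C]$. If $\|f\|_{C^t}\le C$ and $\ell=\lceil t\rceil-1$, Taylor's theorem gives

$$
G_{x,s}^{-1}\,s^{-d}\!\int\Pi_{x,s}\,f\,dP_X=\Big(s^{|k|}\,\frac{\partial^kf(x)}{k!}\Big)_{|k|\le\ell}+O(s^t). \tag{3}
$$

## 4 The sampler

Fix $\theta<\theta_1<1/B$. We describe three rules as if the local means were known. Lemma 2 is used to implement their coins.

### 4.1 Thinning

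Take $\ell=\lceil a\rceil-1$, and let $w_h(z)$ be the coordinate $k=0$ of $G_{z,h}^{-1}h^{-d}\int\Pi_{z,h}\,dQ_X$.

**Rule 1.** Return the candidate $(z,y)$ with probability $\theta_1w_h(z)$.

### 4.2 Moving labels

The second rule is a form of matching (Abadie and Imbens, 2006), randomized so that the average displacement is zero at every output covariate.

Partition $\mathcal X$ into cubes of side $h$. Let $\mathcal E=\{0,\pm e_1,\dots,\pm e_d\}$, where the $e_j$ are the coordinate vectors. For a cube $S$ and $e\in\mathcal E$, write $S_e=S+\Lambda he$, where $\Lambda$ is a large fixed integer.

Choose $\kappa>0$ with $\theta_1B<1-\kappa$, and set

$$
\pi_0=1-\kappa,\qquad \pi_{\pm e_j}=\frac{\kappa}{2d},\qquad \kappa'=\frac{\kappa}{4dL^2}.
$$

For $x\in S$, define weights $\omega_0=1-2d\kappa'$ and $\omega_{\pm e_j}=\kappa'\pm t_j(x)$, and the operator

$$
\mathcal K_xf=\sum_{e\in\mathcal E}\frac{\omega_e(x)}{P_X(S_e)}\int_{S_e}f\,dP_X .
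$$

We choose $t(x)\in\mathbb R^d$ so that $\mathcal K_xf=f(x)$ for every $f$ that is affine in local coordinates. Section S1.4 shows that this choice exists and satisfies $|t_j(x)|\le\kappa'/2$.

**Rule 2.** Given the candidate $(z,y)$:

1. Draw $e$ with probability $\pi_e$, and let $S$ be the cube for which $z\in S_e$.
2. Draw $x$ from $Q_X(\cdot\mid S)$, using an unlabeled target observation.
3. Return $(x,y)$ with probability
$$
A_e(x)=\theta_1\,\frac{\omega_e(x)\,Q_X(S)}{\pi_e\,P_X(S_e)}.
$$

### 4.3 Correction from rare neighbors

Rule 2 replaces $q_y(x)$ by $\mathcal K_xq_y$. Positive averaging operators saturate at second order (Korovkin, 1960), so this rule alone does not exploit smoothness beyond $b=2$.

Suppose $2<b<d/2$, and take $r=r_*$ and $\ell=\lceil b\rceil-1$. For the proposed point $(x,y)$, let $\beta_k=\partial^kq_y(x)/k!$, and define the linear form

$$
\Delta(\beta)=\sum_{2\le|k|\le\ell}h^{|k|}M_k\beta_k,\qquad M_k=\mathcal K_x\Big[\big(\tfrac{\cdot-x}{h}\big)^k\Big].
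$$

Then $\mathcal K_xq_y=\beta_0+\Delta(\beta)+O(h^b)$. We therefore wish to multiply the acceptance probability by $\beta_0/\{\beta_0+\Delta(\beta)\}$.

We use two estimates of $\beta$. The pilot $\tilde\beta$ comes from least squares fits of degree-$\ell$ polynomials to $\mathbf 1\{Y=y\}$, on cubes with side of order $\rho=n^{-1/(2b+d)}$. It uses the $\lceil n'\rceil$ reserved observations.

The second estimate uses the candidate's own labeled Poisson process $\{(z',y')\}$:

$$
\hat\beta_k=r^{-|k|}\Big[G_{x,r}^{-1}\,\frac1{n'r^d}\sum_{(z',y')}\Pi_{x,r}(z')\,\mathbf 1\{y'=y\}\Big]_k .
$$

We reset $\hat\beta$ to zero if the window contains more than a large fixed number $J$ of points. The window is empty with probability tending to one, but $\hat\beta$ has small bias.

**Rule 3.** Follow Rule 2, multiplying its acceptance probability by

$$
\Gamma(\hat\beta)=\frac{\tilde\beta_0}{\tilde\beta_0+\Delta(\tilde\beta)}
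+\frac{\Delta(\tilde\beta)\,\hat\beta_0-\tilde\beta_0\,\Delta(\hat\beta)}{\{\tilde\beta_0+\Delta(\tilde\beta)\}^2}. \tag{4}
$$

This is a one-step correction of the acceptance probability. It involves no score or threshold.

### 4.4 Guarantees

**Theorem 2 (Enough unlabeled observations).** Assume Conditions 1–2, and let $\theta<1/B$.

1. If $\nu>\nu^*$, then $\delta_n\le Cn^{-c}$.
2. If $\nu>\max\{1,\nu_w(a)\}$, then $\delta_n^{\rm sel}\le Cn^{-c}$.

Theorems 1 and 2 identify both critical exponents. Since further processing cannot increase total variation, we also obtain the following.

**Corollary 1 (Transfer of PAC guarantees).** Assume Conditions 1–2, $\theta<1/B$ and $\nu>\nu^*$. Take any algorithm that is PAC at levels $(\alpha_{\rm error},\alpha_{\rm conf})$ when given $m$ independent draws from $Q$. Applied to the sampler's output, it returns a prediction set $\hat C$ satisfying

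$$
\Pr\big(Q\{(x,y):y\notin\hat C(x)\}\le\alpha_{\rm error}\big)\ge1-\alpha_{\rm conf}-Cn^{-c}.
$$

The constants do not depend on the algorithm or on the two levels.

The algorithm may itself train or select its scoring function. High-probability guarantees on set size or on other losses transfer in the same way.

## 5 Conclusion

We have found the exponent of the unlabeled sample size at which an unknown covariate shift can be removed from a positive fraction of the labeled data.

The table compares this exponent with two rate conditions. The plug-in column is $1+d/(2a)$. The product column is the value of $\nu$ at which the standard nuisance rates satisfy $N^{-a/(2a+d)}n^{-b/(2b+d)}=n^{-1/2}$. This is the product requirement of Qiu et al., evaluated with our sample sizes.

| $(d,a,b)$ | Plug-in bound | Product condition | Best selection sampler | Best sampler |
|---|---|---|---|---|
| $(10,2,1)$ | $7/2$ | $35/12$ | $5/2$ | $5/2$ |
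| $(10,1,4)$ | $6$ | $10/3$ | $5$ | $10/7$ |
| $(20,4,5)$ | $7/2$ | $7/3$ | $5/2$ | $5/2$ |

In the first two rows, a whole target sample can be produced with less unlabeled data than the product condition requires. In the last row, for $7/3<\nu<5/2$, the product condition holds but no sampler succeeds.

The two smoothness exponents do not combine in $\nu^*$: one of them must suffice alone. By contrast, a single probability $Q(Y=y)$ can be estimated at the root-$n$ rate with $N=n$ whenever $a+b>d/2$ (Robins et al., 2009; Liu et al., 2017).

Our results determine the exponent but do not cover $\nu=\nu^*$. Rules 2 and 3 use the absence of a boundary, and we have not treated unknown smoothness. Theorem 1 limits conversion into a target sample, and does not rule out valid prediction sets obtained by other means.

---

# Supplementary Material

## S1 Proofs

### S1.1 Too few unlabeled observations (Theorem 1)

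We perturb $w$ and $q$ at two different scales. Reproducing the perturbation of $w$ forces many outputs away from the labeled covariates. Those outputs then fail to reproduce the perturbation of $q$. All estimates below are uniform over samplers.

**Step 1: scales.** Suppose $1\le\nu<\nu^*$, so that $b<d/2$. Fix $\nu_1\in(\nu,\nu^*)$, and let $h\asymp n^{-\nu_1/d}$ be an integer power of two.

If $b\le2$, set $r=4h$. If $b>2$, let $r$ be the smallest integer power of two that is at least $\max(4h,r_*)$. Put $\zeta=(h/r)^2$. We claim that

$$
Nh^d,\qquad \frac1{\sqrt n\,h^a},\qquad \frac{nr^d}{\zeta},\qquad \frac1{\sqrt n\,r^b\zeta}\qquad\text{are all at most } n^{-c}. \tag{S1}
$$

The first two bounds follow from $\nu<\nu_1<d/(2a)$. For the other two, there are two cases.

- If $r>4h$, then $r\asymp r_*$. By (1), both quantities have order $(h_*/h)^2$, which is polynomially small because $\nu_1<\nu_q(b)$.
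- If $r=4h$, then $\zeta=1/16$, and the third bound follows from the first since $n\le N$. The fourth follows from $\nu_1<d/(2b)$ when $b\le2$. When $b>2$, it follows from $\sqrt n\,r^b\ge\sqrt n\,r_*^b=n^{(d-2b)/\{2(d+b)\}}$.

**Step 2: the prior.** Partition $\mathcal X$ into dyadic *small cubes* $S$ of side $h$, and into dyadic *large cubes* $R$ of side $r$. A subscript $S$ or $R$ denotes a function on $[0,1]^d$ transported affinely to that cube.

The *core* is the union of the images of $[1/4,3/4)^d$ in the large cubes. It has volume $2^{-d}$ and is a union of small cubes.

Fix smooth functions $\psi,\chi$ with compact support in $(0,1)^d$. We require $|\psi|\le1$, $\int\psi=0$ and $\psi\not\equiv0$. We also require $0\le\chi\le1$, with $\chi=1$ on $[1/4,3/4]^d$. Define

$$
\phi(u)=\frac{(1,u)}{\sqrt{1+\|u\|_2^2}}\in\mathbb R^{d+1},\qquad u\in[0,1]^d.
$$

This map takes values in the unit sphere, has nonnegative coordinates, and has a Lipschitz inverse. Hence

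$$
0\le\langle\phi(u),\phi(u')\rangle\le1-c\|u-u'\|_\infty^2. \tag{S2}
$$

Let $v:\mathcal Y\to\{-1,0,1\}$ equal $1$ at one label, $-1$ at another, and zero elsewhere. Draw independent uniform variables $\lambda_S\in\{\pm1\}$ and $\xi_R\in\{\pm1\}^{d+1}$.

For $x\in S\cap R$, put $W(x)=\lambda_S\psi_S(x)$ and $U(x)=\langle\xi_R,\phi_R(x)\rangle$, and set

$$
p(x)=1,\qquad w(x)=1+\epsilon_1W(x),\qquad q_y(x)=\frac{1+\epsilon_2\,v(y)\,\chi_R(x)\,U(x)}{|\mathcal Y|}.
$$

Here $\epsilon_1=c_0h^a$ and $\epsilon_2=c_0r^b$. For small fixed $c_0$, every such pair belongs to $\mathcal M$. Since $\int\psi=0$, we have $Q_X(S)=h^d$ and $Q_X(R)=r^d$.

**Step 3: an event that a true sample satisfies.** For a sample $(X_i,Y_i)_{i\le m}$, call index $i$ *counted* if $X_i$ lies in the core and $v(Y_i)\ne0$. Let $m_S$ and $m_R$ be the numbers of sample covariates in $S$ and $R$. Define

$$
T_1=\sum_{i\text{ counted}}W(X_i),\qquad
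T_2=\sum_{i\text{ counted}}\{v(Y_i)U(X_i)-\epsilon_2\},\qquad
V=\sum_Rm_R(m_R-1).
$$

Suppose the sample is drawn from $Q^{\otimes m}$. Given $(\lambda,\xi)$, the statistic $T_1$ has variance at most $m$ and mean $2c_1m\epsilon_1$, where $c_1=2^{-d}|\mathcal Y|^{-1}\int\psi^2$.

Given $(\lambda,\xi)$, the statistic $T_2$ has variance at most $Cm$ and mean

$$
\frac{2m\epsilon_2}{|\mathcal Y|}\int_{\rm core}(U^2-1)\,w .
$$

Under the prior, $\mathbb E\,U(x)^2=1$. Given $\lambda$, the integral is therefore a sum of $r^{-d}$ independent centered terms, each bounded by $Cr^d$. It follows that $\mathbb E\,T_2^2\le Cm+Cm^2r^d\le Cn$. Finally, $\mathbb E\,V\le m^2r^d$.

By (S1) and the inequalities of Markov and Chebyshev, the event

$$
E=\Big\{T_1\ge c_1m\epsilon_1,\quad T_2\ge-\frac{n\epsilon_2\zeta}{\log n},\quad V\le\frac{n\zeta}{\log n}\Big\}
$$

has prior-averaged probability tending to one for a true sample.

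The event depends only on $(\lambda,\xi)$ and the sample. A sampler's error is thus at least the difference between the prior-averaged probabilities of $E$ for a true sample and for its output. It remains to show that the latter tends to zero.

**Step 4: the posterior.** From now on the sample is the output of a sampler. Let $\mathcal F$ be generated by the data and the output. Let $N_S$ count the unlabeled target covariates in $S$, and let $n_R$ count the labeled covariates in $R$.

The output is independent of $(\lambda,\xi)$ given the data, and the likelihood factorizes over the variables $\lambda_S$ and $\xi_R$. These variables are therefore independent given $\mathcal F$.

The log-likelihood factors for $\lambda_S$ and $\xi_R$ oscillate by at most $C\epsilon_1N_S$ and $C\epsilon_2n_R$. Since the variables are bounded and have prior mean zero,

$$
|\mathbb E(\lambda_S\mid\mathcal F)|\le C\epsilon_1N_S,\qquad
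\|\mathbb E(\xi_R\mid\mathcal F)\|_2\le C\epsilon_2n_R. \tag{S3}
$$

If $R$ contains exactly one labeled observation $(z,y)$, the posterior density of $\xi_R$ relative to its prior is exactly $1+\epsilon_2v(y)\chi_R(z)\langle\xi_R,\phi_R(z)\rangle$. In that case,

$$
\mathbb E(\xi_R\mid\mathcal F)=\epsilon_2\,v(y)\,\chi_R(z)\,\phi_R(z). \tag{S4}
$$

On the $\mathcal F$-measurable event $\{V\le n\zeta/\log n\}$, both $T_1$ and $T_2$ have conditional variance at most $C\sum_Rm_R^2=C(m+V)\le Cn$. Thus, outside an event of probability $o(1)$, the occurrence of $E$ implies

$$
|T_j-\mathbb E(T_j\mid\mathcal F)|\le\sqrt n\log n,\qquad j=1,2. \tag{S5}
$$

By (S1), this bound is both $o(n\epsilon_1)$ and $o(n\epsilon_2\zeta)$.

The data also have the following properties with probability tending to one.

- **(a)** $\max_SN_S\le J$ for a large fixed $J$. The failure probability is at most $h^{-d}(Nh^d)^{J+1}$.
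- **(b)** At most $n/\log n$ small cubes both contain a target covariate and lie at distance less than $h$ from a labeled covariate. The expected number is at most $Cn\cdot Nh^d$.
- **(c)** $\sum_Rn_R(n_R-1)\le n\zeta/\log n$. The expectation of the sum is at most $n^2r^d$.

We show that $E$, (S5) and (a)–(c) cannot all hold for large $n$. Assume that they do.

**Step 5: many outputs are far from every labeled covariate.** By (S3), (S5) and (a),

$$
\tfrac12c_1m\epsilon_1\le\mathbb E(T_1\mid\mathcal F)\le CJ\epsilon_1\,\#\{i\text{ counted}:\ X_i\text{ lies in a cube with }N_S\ge1\}.
$$

So at least $cn$ counted outputs lie in small cubes containing a target covariate.

Since $m_S\le1+m_S(m_S-1)$, the cubes described in (b) contain at most $n/\log n+V=o(n)$ outputs. Consequently,

$$
\text{at least }cn\text{ counted outputs are at distance at least }h\text{ from every labeled covariate.} \tag{S6}
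$$

**Step 6: the resulting loss cannot be recovered.** Consider the contribution to $\mathbb E(T_2\mid\mathcal F)$ of a counted output in a large cube $R$.

- If $n_R=0$, it equals $-\epsilon_2$.
- If $n_R=1$, with labeled covariate $z$, then (S2) and (S4) bound it above by $-c\epsilon_2\|X_i-z\|_\infty^2/r^2$.
- If $n_R\ge2$, then (S3) bounds it above by $C\epsilon_2n_R$.

For the third group, use $m_Rn_R\le n_R+n_R^2+m_R(m_R-1)$. Together with (c), this gives

$$
\sum_{R:\,n_R\ge2}m_Rn_R\le4\sum_Rn_R(n_R-1)+V=o(n\zeta).
$$

The third group therefore contains $o(n)$ outputs and contributes at most $o(n\epsilon_2\zeta)$.

All other contributions are nonpositive. By (S6), at least $cn$ of them are at most $-c\epsilon_2\zeta$. Hence

$$
\mathbb E(T_2\mid\mathcal F)\le-c\,n\epsilon_2\zeta .
$$

With (S5), this contradicts the lower bound on $T_2$ in $E$. Part 1 follows.

For part 2, choose $\nu_1\in(\nu,\nu_w(a))$ and $r=4h$, set $\epsilon_2=0$, and remove the condition on $T_2$ from $E$. The first three bounds in (S1) still hold, and they suffice for the derivation of (S6). A selection sampler cannot satisfy (S6). ∎

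### S1.2 Ceiling on the yield (Proposition 1)

Take $p\equiv1$ and a smooth positive density $w\le B$ that equals $B$ on some cube. This is admissible for large $L$. Let $f\not\equiv0$ be smooth and supported in that cube. With $v$ as above, compare

$$
q_y=\frac1{|\mathcal Y|}\qquad\text{and}\qquad q_y=\frac{1+n^{-1/2}v(y)f}{|\mathcal Y|}.
$$

The Hellinger affinity of the two source laws is $1-\gamma_n$, where $n\gamma_n\to\gamma\in(0,\infty)$. That of the two target laws is $1-B\gamma_n$. The unlabeled data have the same law in both cases.

The affinity of the two data laws thus tends to $e^{-\gamma}$. The affinity of the two target sample laws tends to $e^{-\theta B\gamma}$, which is smaller.

A randomized map cannot decrease affinity, and affinity is uniformly continuous in total variation. The sampler's error therefore cannot tend to zero along any subsequence. ∎

### S1.3 Preliminaries (Lemmas 1 and 2)

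**Proof of Lemma 1.** Use $\lfloor\tau n\rfloor$ labeled observations as candidates, where $\theta/\theta_1<\tau<1$.

First suppose that infinitely many independent copies of the collection of auxiliary processes are available. Give each candidate the first copy not assigned to an earlier candidate within distance $2D$.

This assignment depends only on the candidates. Candidates that share a copy inspect disjoint regions, and restrictions of a Poisson process to disjoint regions are independent. Given the candidates, the results are therefore independent, and the law of each depends only on its own candidate. Unconditionally, the results are i.i.d.

More than $J$ copies are needed only if some candidate has $J$ others within distance $2D$. This has probability at most $n(CnD^d)^J\le n^{-1}$ for large fixed $J$.

We build the first $J$ copies from the remaining data by drawing independent Poisson sample sizes. In expectation this requires $O(n/\log n)$ labeled and $O(N/\log n)$ unlabeled observations. By Poisson tail bounds, the data suffice except with probability $O(n^{-1})$, even with $\lceil n'\rceil$ labels set aside.

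Output the first $m$ returned points. If any step fails, output the first $m$ labeled observations.

Replacing all results by ideal results costs $O(n^{-1})$ in total variation. Since $\tau\theta_1>\theta$, at least $m$ ideal results are returned points, except with probability $e^{-cn}$. These points are i.i.d. with density $(1+\eta)/\int(1+\eta)\,dQ$ relative to $Q$.

The Kullback–Leibler divergence of this law from $Q$ is at most $C\epsilon_n^2$. Additivity and Pinsker's inequality complete the proof. ∎

**Proof of Lemma 2.** We use Taylor debiasing with independent samples, as in Nemirovski (2000). Condition on all earlier draws.

A fresh Poisson process gives the unbiased estimate $(N's^d)^{-1}\sum_uf(u)$ of a local mean. By Bernstein's inequality and (2), the resulting vector satisfies

$$
\mathbb E\|\hat\vartheta-\vartheta\|^j\le C_j(N'h^d)^{-j/2}\le C_jn^{-cj}\qquad\text{for every fixed }j.
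$$

Take independent copies $\hat\vartheta_0,\dots,\hat\vartheta_J$, and put

$$
\hat F=\sum_{j=0}^J\frac1{j!}\,F^{(j)}(\hat\vartheta_0)\big[\hat\vartheta_1-\hat\vartheta_0,\dots,\hat\vartheta_j-\hat\vartheta_0\big].
$$

Toss a coin with probability $\hat F$ clipped to $[0,1]$, using zero if $\hat F$ is undefined.

Except with probability $O(n^{-2})$, the point $\hat\vartheta_0$ lies in the ball on which the derivatives are bounded. On that event, $\mathbb E(\hat F\mid\hat\vartheta_0)$ is the Taylor polynomial of $F$ about $\hat\vartheta_0$, evaluated at $\vartheta$. It differs from $F(\vartheta)$ by at most $C\|\hat\vartheta_0-\vartheta\|^{J+1}$. For large fixed $J$, this has expectation $O(n^{-2})$.

On the same event, the $j$th absolute moment of $\hat F-F(\vartheta)$ is at most $C_jn^{-cj}$ for every $j$. Since $F(\vartheta)$ is bounded away from $0$ and $1$, clipping changes the expectation by $O(n^{-2})$. ∎

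### S1.4 Enough unlabeled observations (Theorem 2)

If $\nu>\nu^*$, then $\nu>1$ and either $\nu>\nu_w(a)$ or $\nu>\nu_q(b)$.

In the latter case we may assume $b<d/2$. Otherwise, replace $b$ by a number slightly below $d/2$ and enlarge $L$. The inequality $\nu>\nu_q(b)$ is preserved because $\nu_q$ is continuous and $\nu_q(d/2)=1$.

Choose $\nu_1<\nu$ larger than both $1$ and the relevant exponent, and take $h\asymp n^{-\nu_1/d}$. Then (2) holds. It suffices to verify the hypotheses of Lemma 1 with $\sqrt n\,\epsilon_n\le n^{-c}$.

**Case 1: $\nu>\nu_w(a)$.** Use Rule 1, which has range $h$. Since $dQ_X=w\,dP_X$, equation (3) gives $w_h=w+O(h^a)$ uniformly. The acceptance probability is therefore bounded away from $0$ and $1$.

It is a smooth function of local means because the eigenvalues of $G_{z,h}$ are bounded below. Lemma 2 applies.

The ideal returned point has density $\theta_1w_h/w=\theta_1\{1+O(h^a)\}$ relative to $Q$, and $\sqrt n\,h^a\le n^{-c}$. The resulting sampler is a selection sampler, so this also proves part 2.

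**Case 2: $\nu>\nu_q(b)$ and $b\le2$.** Use Rule 2, which has range $Ch$. We first construct its weights.

In local coordinates, write the mean of $P_X(\cdot\mid S_e)$ as $x+h(\Lambda e+u_e)$, where $\|u_e\|_\infty\le1$. The weights sum to one. Reproduction of affine functions is therefore equivalent to $\sum_e\omega_e(\Lambda e+u_e)=0$, that is,

$$
2\Lambda t+\sum_{j=1}^dt_j\,(u_{e_j}-u_{-e_j})=-\omega_0u_0-\kappa'\sum_{e\ne0}u_e .
$$

For large fixed $\Lambda$, this linear system has a unique solution, with $\|t\|_\infty\le1/(2\Lambda-2d)\le\kappa'/2$. The solution is a smooth function of the $u_e$.

Condition 1 now gives

$$
c\le A_0(x)\le\frac{\theta_1B}{1-\kappa}<1,\qquad
c\le A_e(x)\le\theta_1BL^2\,\frac{2\kappa'}{\kappa/(2d)}=\theta_1B<1\quad(e\ne0).
$$

Each $A_e(x)$ is a rational function of the normalized masses and first moments of the cubes involved. These are local means, and all denominators are bounded away from zero. Lemma 2 applies.

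To draw from $Q_X(\cdot\mid S)$, choose uniformly among the points of a fresh target process in $S$. There is such a point except with probability $e^{-cN'h^d}=O(n^{-2})$.

Relative to $Q_X$ times counting measure, the ideal returned point has density

$$
\sum_{e}\pi_e\Big(\int_{S_e}q_y\,dP_X\Big)\frac{A_e(x)}{Q_X(S)}=\theta_1\,\mathcal K_xq_y,\qquad x\in S. \tag{S7}
$$

Nothing so far has used $b\le2$. Under that assumption, reproduction of affine functions and Taylor's theorem give $\mathcal K_xq_y=q_y(x)+O(h^b)$. Since $q_y\ge1/L$, we may take $\epsilon_n=Ch^b$, and $\sqrt n\,h^b\le n^{-c}$.

**Case 3: $\nu>\nu_q(b)$ and $2<b<d/2$.** Use Rule 3 with $r=r_*$. By (1) and the choice of $\nu_1$,

$$
nr^d=n^{-(d-2b)/\{2(d+b)\}},\qquad
\frac{(h/r)^2}{nr^d}=\sqrt n\,h^2r^{b-2}=\Big(\frac h{h_*}\Big)^2\le n^{-c}. \tag{S8}
$$

In particular $h\le r\le\rho$, and the range $Cr$ is small enough for Lemma 1.

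*The pilot.* With probability $1-O(n^{-1})$, uniformly in $x$, $y$ and $|k|\le\ell$,

$$
|\tilde\beta_k-\beta_k|\le C\rho^{\,b-|k|}\log n. \tag{S9}
$$

This is the usual local polynomial bound (compare Stone, 1982), and we recall its proof.

By Bernstein's inequality and a union bound, every pilot cube contains of order $n'\rho^d$ observations, and its normalized Gram matrix has eigenvalues bounded below. Given the covariates, Hoeffding's inequality bounds the stochastic error of all rescaled coefficients by

$$
C\{\log n/(n'\rho^d)\}^{1/2}=C\rho^b\log n.
$$

Taylor's theorem bounds their bias by $C\rho^b$. Differentiating the fitted polynomials gives (S9). We now condition on a pilot satisfying (S9).

*The neighbor estimate.* Conditionally on $(z,y,e,x)$,

$$
|\hat\beta_k|\le\frac{Cr^{-|k|}}{n'r^d},\qquad |\mathbb E\hat\beta_k-\beta_k|\le Cr^{\,b-|k|}. \tag{S10}
$$

The first bound holds because at most $J$ points are used. Without the reset to zero, the second follows from (3).

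To account for the reset, let $H$ be the number of points in the window. It is Poisson with mean $\mu\le Cn'r^d\le n^{-c}$, and $\mathbb E[H\mathbf 1\{H>J\}]\le\mu^{J+1}$. The reset therefore changes $\mathbb E\hat\beta_k$ by at most $Cr^{-|k|}\mu^J$. This is at most $Cr^{b-|k|}$ for large fixed $J$.

*The coin is valid.* We have $\tilde\beta_0\ge c$ and $|\Delta(\tilde\beta)|\le Ch^2$. By (S8) and (S10),

$$
h^2|\hat\beta_0|+\sum_{2\le|k|\le\ell}h^{|k|}|\hat\beta_k|\le C\,\frac{(h/r)^2}{n'r^d}=o(1).
$$

Hence $\Gamma(\hat\beta)=1+o(1)$ uniformly, and $A_e(x)\Gamma(\hat\beta)$ is bounded away from $0$ and $1$.

The local means enter (4) only through $M_k$ and $G_{x,r}^{-1}$, which are smooth functions of them. The scale factors multiplying these functions are uniformly bounded, as in the last display. Lemma 2 therefore applies, conditionally on the pilot and the labeled neighbors.

*The mean of the correction.* The map $\Gamma$ is affine, so (S10) and $h\le r$ give

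$$
|\mathbb E\,\Gamma(\hat\beta)-\Gamma(\beta)|\le C\Big(h^2r^b+\sum_{2\le|k|\le\ell}h^{|k|}r^{\,b-|k|}\Big)\le Ch^2r^{b-2}.
$$

Write $\sigma=\beta_0+\Delta(\beta)$ and $\tilde\sigma=\tilde\beta_0+\Delta(\tilde\beta)$. Both are bounded away from zero. Direct calculation from (4) shows that

$$
\Gamma(\beta)-\frac{\beta_0}{\sigma}
=\frac{\beta_0\Delta(\tilde\beta)-\tilde\beta_0\Delta(\beta)}{\tilde\sigma}\,\Big(\frac1{\tilde\sigma}-\frac1\sigma\Big).
$$

By (S9) and $h\le\rho$, the two factors are $O(h^2\rho^{b-2}\log n)$ and $O(\rho^b\log n)$.

Since $d>2b$, we have $4(d+b)>3(d+2b)$, and hence

$$
\frac{2b-2}{2b+d}>\frac{3(b-2)}{2(d+b)}.
$$

Thus $\rho^{2b-2}\log^2n\le r^{b-2}$, and we conclude that

$$
\mathbb E\,\Gamma(\hat\beta)=\frac{\beta_0}{\sigma}+O(h^2r^{b-2}).
$$

*The law of the returned point.* Given the pilot, this expectation depends only on $(x,y)$. It therefore multiplies the density in (S7). Taylor's theorem gives $\mathcal K_xq_y=\sigma+O(h^b)$, and $h^b\le h^2r^{b-2}$. Relative to $Q_X$ times counting measure, the ideal returned point has density

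$$
\theta_1\,\mathcal K_xq_y\cdot\mathbb E\,\Gamma(\hat\beta)=\theta_1\{q_y(x)+O(h^2r^{b-2})\}.
$$

Lemma 1 applies with $\epsilon_n=Ch^2r^{b-2}$, and (S8) gives $\sqrt n\,\epsilon_n\le Cn^{-c}$. Averaging over the pilot adds $O(n^{-1})$ to the error. All bounds are uniform over $\mathcal M$, which completes the proof. ∎
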